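# On a Short Proof of the Forster–Simon Bound on the Dimension of Linear Arrangements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forster and Simon bounded the dimension of a linear arrangement from below in terms of the singular values of the matrix it represents. Their proof depends on Forster's lemma on isotropic position. We give a short, self-contained proof that avoids isotropic position: we maximize the product of the absolute values of the entries of a representing matrix and apply the inequality of arithmetic and geometric means. The argument yields a stronger bound, and it also produces arrangements with a large average margin.

## 1 Introduction

A concept class can be handled by a linear classifier once its instances are mapped to points and its concepts to half spaces. How many dimensions does this require? For a finite class, written as a matrix with one row per instance and one column per concept, the question is made precise as follows [6].

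**Definition 1.** *A $d$-dimensional* linear arrangement *representing $M\in\mathbb{R}^{m\times n}$ consists of unit vectors $u_1,\dots,u_m,v_1,\dots,v_n\in\mathbb{R}^d$ with $\operatorname{sign}\langle u_i,v_j\rangle=\operatorname{sign}M_{i,j}$ for all $i,j$. Its* average margin *is $\frac1{mn}\sum_{i,j}|\langle u_i,v_j\rangle|$.*

Two remarks on this definition will guide us:

- The matrix $(\langle u_i,v_j\rangle)$ has rank at most $d$ and the sign pattern of $M$. The least possible $d$ is called the *sign rank* of $M$.
- Multiplying rows or columns of a matrix by positive numbers changes neither its rank nor its sign pattern.

Forster [5] bounded $d$ from below in terms of the largest singular value of $M$. The main theorem of Forster and Simon [6] refines this by using the $d$ largest singular values. All proofs of these bounds that we know, including the later expositions of Forster's bound in [1, 13], rest on a lemma due to Forster [5] and implicit in the work of Barthe [3]. It says that $m\ge d$ vectors in general position in $\mathbb{R}^d$ can be mapped by an invertible linear transformation, and then normalized, so that $\sum_i u_iu_i^\top=\frac md I_d$. The difficulty lies in this lemma. One perturbs the arrangement into general position, optimizes over a non-compact group of transformations, shows that the transformations do not degenerate, and derives a matrix identity from optimality.

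We show that none of these steps is needed. It suffices to equalize the $\ell_1$-norms of the rows, and those of the columns, of the representing matrix. This takes one maximization over a set that is closed and bounded by definition.

The ingredients are classical. That rows and columns can be equalized is Sinkhorn's theorem [15], which has many variational proofs (see [8]). Measuring the progress of scaling by a product, through the inequality of arithmetic and geometric means, is a familiar device (see, e.g., [11]). The resulting estimate of the spectral norm is Schur's test [14]. Correlating $M$ with a normalized representing matrix is Forster's strategy [5]. Scaling in the $\ell_2$-norm was used for rank bounds by Barak, Dvir, Wigderson and Yehudayoff [2], and for inertia bounds by Kwan and Wigderson [9]. Lavi [10, Section 6.2] applies Schur's test to matrices of bounded rank whose absolute values are doubly stochastic, in order to estimate their entries. Our contribution, which to our knowledge is new, is that $\ell_1$-scaling can replace isotropic position in the bound on the dimension, and even strengthens it. We prove each of the ingredients that we use.

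Section 2 recalls the singular value decomposition. Section 3 contains the proof and compares the resulting bound with that of [6]. Section 4 draws a consequence for the average margin, and Section 5 mentions open problems.

## 2 Preliminaries

A matrix $A\in\mathbb{R}^{m\times n}$ of rank $r$ has a *singular value decomposition*
$$A=\sum_{\ell=1}^r\sigma_\ell(A)\,p_\ell q_\ell^\top ,$$
where $p_1,\dots,p_r\in\mathbb{R}^m$ and $q_1,\dots,q_r\in\mathbb{R}^n$ are orthonormal systems and $\sigma_1(A)\ge\dots\ge\sigma_r(A)>0$. We put $\sigma_\ell(A)=0$ for $\ell>r$. The *spectral norm* $\|A\|=\sigma_1(A)$ is the maximum of $\xi^\top A\eta$ over unit vectors $\xi,\eta$.

The following textbook inequality takes the place of the Hoffman–Wielandt inequality used in [6].

**Fact 1 (Ky Fan [4]).** *If $x_1,\dots,x_t\in\mathbb{R}^m$ and $y_1,\dots,y_t\in\mathbb{R}^n$ are orthonormal systems, then $\sum_{k=1}^t|x_k^\top Ay_k|\le\sum_{k=1}^t\sigma_k(A)$.*

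*Proof.* Write $\sigma_\ell=\sigma_\ell(A)$. Let $c_\ell=\frac12\sum_k\left(\langle x_k,p_\ell\rangle^2+\langle y_k,q_\ell\rangle^2\right)$ for $\ell\le r$, and $c_\ell=0$ otherwise. Orthonormality gives $0\le c_\ell\le1$ and $\sum_\ell c_\ell\le t$. Since $|ab|\le(a^2+b^2)/2$,
$$\sum_{k=1}^t|x_k^\top Ay_k|\le\sum_\ell\sigma_\ell c_\ell\le t\sigma_t+\sum_\ell(\sigma_\ell-\sigma_t)c_\ell\le t\sigma_t+\sum_{\ell=1}^t(\sigma_\ell-\sigma_t)=\sum_{\ell=1}^t\sigma_\ell .\qquad\bullet$$

## 3 A Short Proof of the Lower Bound on the Dimension

The theorem of Forster and Simon reads as follows.

**Theorem 1 ([6, Theorem 4]).** *Let $M\in\mathbb{R}^{m\times n}$ with $|M_{i,j}|\ge1$ for all $i,j$. If $M$ is represented by a linear arrangement of dimension $d\le\operatorname{rank}M$, then*
$$d\cdot\sum_{k=1}^d\sigma_k^2(M)\ge mn. \tag{1}$$

By the Cauchy–Schwarz inequality, $d\sum_{k\le d}\sigma_k^2(M)\ge\big(\sum_{k\le d}\sigma_k(M)\big)^2$. Theorem 1 is therefore a consequence of our main result.

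**Theorem 2.** *Let $M\in\mathbb{R}^{m\times n}$ with $|M_{i,j}|\ge1$ for all $i,j$. If $M$ is represented by a linear arrangement of dimension $d$, then*
$$\sum_{k=1}^d\sigma_k(M)\ge\sqrt{mn}. \tag{2}$$

*Proof.* The set
$$K=\Big\{B\in\mathbb{R}^{m\times n}\ :\ \operatorname{rank}B\le d,\quad M_{i,j}B_{i,j}\ge0\text{ for all }i,j,\quad\sum_{i,j}|B_{i,j}|=1\Big\}$$
is closed and bounded (the rank condition says that certain minors vanish). Choose $B\in K$ that maximizes
$$P(B)=\prod_{i,j}|B_{i,j}| .$$
A positive multiple of $(\langle u_i,v_j\rangle)$ lies in $K$ and has no zero entry, so $P(B)>0$.

**Property 1.** *Every row of $B$ has $\ell_1$-norm $1/m$, and every column has $\ell_1$-norm $1/n$.*

The numbers $\rho_i=m\sum_j|B_{i,j}|$ are positive and have arithmetic mean $1$. Dividing row $i$ by $\rho_i$, for every $i$, gives another matrix in $K$ and divides $P$ by $(\rho_1\cdots\rho_m)^n$. Maximality forces $\rho_1\cdots\rho_m\ge1$. By the inequality of arithmetic and geometric means, this is possible only if every $\rho_i$ equals $1$. The same argument applies to the columns of $B$.

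**Property 2.** $\|B\|\le1/\sqrt{mn}$.

For unit vectors $\xi,\eta$, the Cauchy–Schwarz inequality and Property 1 give
$$\xi^\top B\eta\le\Big(\sum_{i,j}|B_{i,j}|\,\xi_i^2\Big)^{1/2}\Big(\sum_{i,j}|B_{i,j}|\,\eta_j^2\Big)^{1/2}=\frac1{\sqrt{mn}} .$$

Now let $B=\sum_{k=1}^t\sigma_k(B)\,x_ky_k^\top$ be a singular value decomposition, where $t\le d$. Using $M_{i,j}B_{i,j}\ge|B_{i,j}|$, and then Property 2 and Fact 1, we obtain
$$1\le\sum_{i,j}M_{i,j}B_{i,j}=\sum_{k=1}^t\sigma_k(B)\,x_k^\top My_k\le\frac1{\sqrt{mn}}\sum_{k=1}^d\sigma_k(M).\qquad\bullet$$

Forster's bound $d\ge\sqrt{mn}/\|M\|$ follows as well. It does not even need Fact 1, since each term $x_k^\top My_k$ in the last line is at most $\|M\|$.

For a given matrix, (2) can be much stronger than (1). Let $A$ be the $0/1$ incidence matrix of a projective plane of order $q\ge7$, with $N=q^2+q+1$ points. Let $M=2A-J$, where $J$ is the all-ones matrix. From $AA^\top=qI+J$ and $AJ=(q+1)J$ we get $MM^\top=4qI+(N-4q)J$, and hence
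$$\sigma_1(M)=N-2(q+1),\qquad\sigma_2(M)=\dots=\sigma_N(M)=2\sqrt q .$$
Since $\sigma_1(M)/N>1-2/q>1/\sqrt2$, inequality (1) already holds for $d=2$. Inequality (2) requires
$$d\ge1+\frac{q+1}{\sqrt q}.$$
This example serves only to compare the two inequalities on the same matrix. The bound $d\ge(q+1)/\sqrt q$ is known [1, Theorem 7], and it follows from (1) if $M$ is replaced by $\frac N{q+1}A-J$, which has the same sign pattern.

## 4 A Lower Bound on the Average Margin

Forster's method also has a geometric form: a sign pattern that can be represented in dimension $d$ can be represented with average margin at least $1/d$ (see [7], and [12] for related complexity measures). The matrix $B$ from Section 3 gives this too.

**Corollary 1.** *If a matrix $M\in\{-1,+1\}^{m\times n}$ is represented by a $d$-dimensional linear arrangement, then it is represented by a $d$-dimensional one with average margin at least $1/d$.*

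*Proof.* Take $B$ and its decomposition from the proof of Theorem 2, and put $\tau_k=\sqrt{mn}\,\sigma_k(B)\le1$. Define vectors in $\mathbb{R}^t\subseteq\mathbb{R}^d$ by
$$a_i=\big(\sqrt{m\tau_k}\,(x_k)_i\big)_{k\le t},\qquad b_j=\big(\sqrt{n\tau_k}\,(y_k)_j\big)_{k\le t}.$$
Then $\langle a_i,b_j\rangle=mnB_{i,j}\ne0$, so the vectors $a_i/\|a_i\|_2$ and $b_j/\|b_j\|_2$ represent $M$. By Property 1,
$$\sum_{i,j}|B_{i,j}|\,\|a_i\|_2\|b_j\|_2\le\frac1{2m}\sum_i\|a_i\|_2^2+\frac1{2n}\sum_j\|b_j\|_2^2=\sum_{k=1}^t\tau_k\le d .$$
The weights $|B_{i,j}|$ sum to $1$ and $z\mapsto1/z$ is convex for $z>0$. The average margin therefore satisfies
$$\sum_{i,j}\frac{|B_{i,j}|}{\|a_i\|_2\|b_j\|_2}\ge\Big(\sum_{i,j}|B_{i,j}|\,\|a_i\|_2\|b_j\|_2\Big)^{-1}\ge\frac1d .\qquad\bullet$$

## 5 Open Problems

Each of the bounds (1) and (2) may be optimized over all admissible matrices $M$ with a given sign pattern. We have not determined how far apart the two optimized bounds can be. For an $N\times N$ Hadamard matrix all singular values are equal, and both inequalities give $d\ge\sqrt N$. Our proof compares the maximizer $B$ only with its row and column scalings. It would be interesting to know whether comparing it with other matrices in $K$ leads to a better bound in this case.
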